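\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{property}{Property}[section]
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator*{\low}{low}
\DeclareMathOperator*{\high}{high}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rng}[2]{[#1\mathrel{{.}\,{.}}#2]}

\title{A polynomial-size linear model implying all subset inequalities for stochastic programming with quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constraint that a variable is at least the $k^\text{th}$ largest of $n$ linear functions. Several families of cutting planes for it are indexed by subsets of scenarios, and even a simple special case is NP-hard to separate.

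We give one family that contains both families of Gouvine, which answers a question left in that work. It also contains the inequalities of Cattaruzza et al.\ and all quantile cuts. Our main result is that a single linear program of polynomial size implies this whole family. A valid inequality at least as violated as its best member can therefore be found in polynomial time.

More generally, a model of size $n^{O(d)}$ implies the $d^\text{th}$ quantile closure and every inequality that follows from $k-1+d$ scenarios. The order of this exponent is optimal under the Exponential Time Hypothesis. We also describe the convex envelope of the quantile function on any box.
\end{abstract}

\section{Introduction}

A planner who wants protection against bad outcomes, without being governed by the very worst one, often minimizes a quantile of the risk over a list of scenarios. The maintenance problem of the ROADEF 2020 challenge is an example. Such models contain the non-convex constraint $y \geq Q_k(Ax)$, where $A$ has one row per scenario and $Q_k$ selects the $k^\text{th}$ largest entry of a vector.

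Gouvine~\cite{gouvine} proved two families of valid inequalities for this constraint. The first uses only bounds on the risks and is separable in quadratic time. The second uses the matrix $A$ and is far more effective, but its separation is NP-hard already in a special case. That paper leaves open the search for a stronger family generalizing both. Cattaruzza et al.~\cite{cattaruzza} obtained related inequalities whose coefficients are partial means over the scenarios. For chance constraints, Xie and Ahmed~\cite{xie} studied the quantile cuts: their iterated closures converge to the convex hull, and their separation is NP-hard. More recent work develops disjunctive inequalities with heuristic separation~\cite{multi} and intersection cuts~\cite{pathy}.

We show that the strength of Gouvine's inequalities, of the partial mean inequalities and of the quantile cuts is available in polynomial time, for all $k$ and with no approximation. To our knowledge, no tractable relaxation implying even Gouvine's second family was known.

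Section~\ref{sec:problem} recalls the known inequalities. In Section~\ref{sec:polyhedral} we generalize them, and give the convex envelope of $Q_k$ on a box. Section~\ref{sec:model} contains the main result, Property~\ref{prop:main}: a compact linear model that implies the general family. Section~\ref{sec:generation} turns it into a constraint generation algorithm and proves a lower bound on the running time. Section~\ref{sec:comparison} gives instances on which the model attains the convex envelope while the known families give nothing.

The closest technique is that of Fiorini, Huynh and Weltge~\cite{fhw}. Improving on Bienstock and Zuckerberg~\cite{bz}, they use monotone Boolean formulas to enforce all inequalities of bounded pitch for a $0/1$ set. Their work builds on a link between Karchmer--Wigderson games~\cite{kw} and extended formulations, due to Hrube\v{s}~\cite{hrubes} and also used in~\cite{bazzi}. We adapt their argument to quantile cuts in Property~\ref{prop:formula}. It locates one satisfied scenario in a given subset, whereas our family needs many distinct ones at once. We obtain them from disjoint paths in a sorting network, and this is the main new step. Sorting networks were used in a different way by Goemans~\cite{goemans} to describe the permutahedron. The copies of the variables and their consistency equations follow Balas~\cite{balas} and Sherali and Adams~\cite{sa}.

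\section{Problem statement}
\label{sec:problem}

Let $X \subseteq \R^m$ be a nonempty polytope, let $A \in \R^{n \times m}$ have rows $a_1,\dots,a_n$, and let $1 \leq k \leq n$. Choose bounds with $y^- \leq a_i x \leq y^+$ for all $i$ and all $x \in X$. We write $z=(x,y)$ and
\[
E_0 = X \times [y^-,y^+], \qquad E_i = \{z \in E_0 : y \geq a_i x\}.
\]
Scenario $i$ is \emph{satisfied} when $z \in E_i$. The points of $E_0$ with $y \geq Q_k(Ax)$ form the set
\[
\cE = \{z \in E_0 : z \notin E_i \text{ for at most } k-1 \text{ indices } i \in \rng{1}{n}\}.
\]
The bounds on $y$ lose nothing, because $(x,Q_k(Ax)) \in \cE$ for every $x \in X$.

Properties~\ref{prop:family} and~\ref{prop:main}--\ref{prop:formula} hold for any nonempty polytope $E_0$ and any polytopes $E_i \subseteq E_0$, given by linear inequalities. They therefore also cover joint linear chance constraints with equiprobable scenarios. Data are rational whenever we discuss running times.

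For $T \subseteq \rng{1}{n}$, let $E_T = E_0 \cap \bigcap_{i \in T} E_i$. For a polytope $K$, let
\[
\cone K = \{(\lambda,\lambda z) : \lambda > 0,\ z \in K\} \cup \{0\}.
\]
This operation commutes with intersections. If $E_T = \{z : Bz \geq b\}$, where the system includes that of $E_0$, then $\cone E_T = \{(\lambda,z) : \lambda \geq 0,\ Bz \geq \lambda b\}$. This holds even when $E_T$ is empty, since $Bz \geq 0$ forces $z=0$.

Throughout, $\cP$ is a subset of $\rng{1}{n}$ with at least $k$ elements, and
\[
q = \lvert \cP \rvert - k + 1 .
\]
Every point of $\cE$ satisfies at least $q$ scenarios of $\cP$. We write $\low_{i \in \cP}(c_i)$ for the mean of the $q$ smallest numbers $c_i$, $i \in \cP$, and $\high_{i \in \cP}(c_i)$ for the mean of the $q$ largest.

We can now state the known inequalities. If $0 \leq a_i x \leq u_i$ on $X$ and $U>0$, then \cite[Property~4.1]{gouvine}, applied to the vector $Ax$, gives
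\begin{equation}
\label{eq:G1}
y \geq \frac{U}{q}\left(\sum_{i \in \cP} \frac{a_i x}{\max(U,u_i)} - k + 1\right).
\end{equation}
If $l \leq x \leq u$ on $X$, $\beta \in [0,1]^m$ and $x^\beta_j = (1-\beta_j) l_j + \beta_j u_j$, then \cite[Property~5.1]{gouvine} gives
\begin{equation}
\label{eq:G2}
y \geq \min_{i \in \cP}(a_i x^\beta) + \sum_{j=1}^m \min_{i \in \cP}(a_{ij})(1-\beta_j)(x_j-l_j) - \sum_{j=1}^m \max_{i \in \cP}(a_{ij})\beta_j(u_j-x_j).
\end{equation}
If $x \geq 0$ on $X$, the partial mean inequalities of~\cite{cattaruzza} read, in our notation and for equiprobable scenarios,
\begin{equation}
\label{eq:C}
y \geq \sum_{j=1}^m \low_{i \in \cP}(a_{ij})\, x_j .
\end{equation}
Finally, a \emph{quantile cut} is a linear inequality that holds on at least $k$ of the sets $E_1,\dots,E_n$. The successive \emph{quantile closures}~\cite{xie} are
\[
K_0 = E_0, \qquad K_{s+1} = \bigcap_{\lvert \cP \rvert = k} \conv \bigcup_{i \in \cP} (K_s \cap E_i).
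\]
Thus $K_1$ is the set of points that satisfy all quantile cuts. The right-hand side of \eqref{eq:G2} is at most $a_i x$ for each $i \in \cP$, so \eqref{eq:G2} is a quantile cut.

\section{Polyhedral analysis}
\label{sec:polyhedral}

A quantile cut must hold on each scenario of $\cP$. We relax this by allowing each scenario, or each group of $d$ scenarios, its own nonnegative correction.

\begin{property}
\label{prop:family}
Let $1 \leq d \leq q$. Let $h$ be an affine function of $z$. For each $T \subseteq \cP$ with $\lvert T \rvert = d$, let $\phi_T$ be an affine function such that
\[
\phi_T \geq 0 \text{ on } E_0, \qquad h + \phi_T \geq 0 \text{ on } E_T .
\]
Then every point of $\cE$ satisfies the following inequality, which we call a \emph{cut of order $d$}:
\begin{equation}
\label{eq:family}
\binom{q}{d} h(z) + \sum_{T \subseteq \cP,\ \lvert T \rvert = d} \phi_T(z) \geq 0 .
\end{equation}
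\end{property}

\begin{proof}
Given $z \in \cE$, choose a set $W \subseteq \cP$ of $q$ satisfied scenarios. Add the inequalities $h(z)+\phi_T(z) \geq 0$ for $T \subseteq W$ and $\phi_T(z) \geq 0$ for the other sets $T$.
\end{proof}

With $q=d$ and all $\phi_T=0$, we obtain every inequality that remains valid when only the $k-1+d$ scenarios of $\cP$ are kept. For $d=1$ these are the quantile cuts. For $d=n-k+1$ they describe $\conv \cE$.

Nonzero corrections give the following closed form.

\begin{property}
\label{prop:closed}
Let $\psi_1,\dots,\psi_r$ be affine functions that are nonnegative on $X$. Suppose that $a_i x \geq \sum_s c_{is}\psi_s(x)$ on $X$ for all $i \in \cP$, where the $c_{is}$ have arbitrary signs. Then
\begin{equation}
\label{eq:closed}
y \geq \sum_{s=1}^r \low_{i \in \cP}(c_{is})\, \psi_s(x)
\end{equation}
is a cut of order $1$.
\end{property}

\begin{proof}
Let $\theta_s$ be the $q^\text{th}$ smallest of the $c_{is}$, $i \in \cP$. With $t^+=\max(t,0)$, set
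\[
h = y - \sum_s \theta_s \psi_s, \qquad \phi_{\{i\}} = \sum_s (\theta_s - c_{is})^+ \psi_s .
\]
On $E_0$ we have $\phi_{\{i\}} \geq 0$ and $h + \phi_{\{i\}} \geq y - \sum_s c_{is}\psi_s \geq y - a_i x$. As in the usual formula for conditional value-at-risk~\cite{ru}, the sum of the $q$ smallest $c_{is}$ equals $q\theta_s - \sum_{i \in \cP}(\theta_s-c_{is})^+$. Dividing \eqref{eq:family} by $q$ gives \eqref{eq:closed}.
\end{proof}

Taking $\psi_j = x_j$ gives \eqref{eq:C}. To obtain \eqref{eq:G1}, take the constant function $1$ and the functions $\psi_i = 1 - a_i x/\max(U,u_i)$ for $i \in \cP$. Then $a_i x \geq U - U\psi_i$, and \eqref{eq:closed} becomes $y \geq U - \frac{U}{q}\sum_{i \in \cP}\psi_i$, which is \eqref{eq:G1}. Finally, the identity
\[
a_i x = a_i x^\beta + \sum_j a_{ij}(1-\beta_j)(x_j-l_j) - \sum_j a_{ij}\beta_j(u_j-x_j)
\]
gives
\begin{equation}
\label{eq:strong}
y \geq \low_{i \in \cP}(a_i x^\beta) + \sum_{j=1}^m \low_{i \in \cP}(a_{ij})(1-\beta_j)(x_j-l_j) - \sum_{j=1}^m \high_{i \in \cP}(a_{ij})\beta_j(u_j-x_j).
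\end{equation}
This equals \eqref{eq:G2} when $\lvert \cP \rvert = k$, and dominates it term by term for larger sets. Property~\ref{prop:closed} is thus a common generalization of the two families of~\cite{gouvine}.

When only bounds on the risks are known, which is the setting of \eqref{eq:G1}, we can obtain the convex envelope itself. The inequalities \eqref{eq:G1} do not suffice for this. Take $A=I$, $k=2$ and $0 \leq x \leq (1,2,3)$. If $y \geq Q_2(x)$, then either $x_2 \leq y$, or both $x_1 \leq y$ and $x_3 \leq y$. In both cases
\[
y \geq \tfrac12 x_1 + x_2 + \tfrac12 x_3 - 2 .
\]
At $x=(\frac34,\frac74,\frac74)$ this gives $y \geq 1$. The right-hand side of \eqref{eq:G1} is piecewise linear in $U$, tends to $0$ with $U$, and decreases for $U>3$. Its best values at the breakpoints $U=1,2,3$ are only $\frac58$, $\frac{11}{12}$ and $\frac58$.

A disjunction on the value of the quantile, in the manner of~\cite{balas}, closes this gap with $\mathcal{O}(n^2)$ variables and constraints.

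\begin{property}
\label{prop:box}
Let $l \leq u$ in $\R^n$, and let $\Theta$ be the set of those numbers $l_i$ and $u_i$ that are at least $Q_k(l)$. The convex hull of $\{(x,y) : l \leq x \leq u,\ y \geq Q_k(x)\}$ is the projection of the following system, in which $\theta$ ranges over $\Theta$ and $i$ over $\rng{1}{n}$:
\begin{align}
&\sum_\theta \lambda_\theta = 1, \qquad y \geq \sum_\theta \theta\lambda_\theta, \\
&0 \leq v_{i\theta} \leq \lambda_\theta, \qquad \sum_i v_{i\theta} \leq (k-1)\lambda_\theta, \qquad v_{i\theta} = \lambda_\theta \text{ if } l_i > \theta, \label{eq:box2}\\
&l_i \leq x_i \leq \sum_\theta \bigl(\min(\theta,u_i)\lambda_\theta + (u_i-\theta)^+ v_{i\theta}\bigr). \label{eq:box3}
\end{align}
\end{property}

\begin{proof}
Let $l \leq x \leq u$, $t=Q_k(x) \leq y$ and $S=\{i : x_i>t\}$, so that $\lvert S \rvert \leq k-1$. If $t \in \Theta$, put $\lambda_t=1$. Otherwise $t$ lies between two consecutive elements of $\Theta$, and we put weights with mean $t$ on these two. Set $v_{i\theta}=\lambda_\theta$ for $i \in S$ and $v_{i\theta}=0$ otherwise.

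No $l_i$ or $u_i$ lies strictly between the levels used. Hence $\lambda_\theta>0$ and $l_i>\theta$ imply $l_i>t$, so $i \in S$, and \eqref{eq:box2} holds. For the same reason, the upper bound in \eqref{eq:box3} equals $\min(t,u_i)$ for $i \notin S$. It equals $u_i$ for $i \in S$. The system is therefore satisfied.

Conversely, take a solution. When $\lambda_\theta>0$, the vector $(v_{i\theta}/\lambda_\theta)_i$ lies in a face of the integral polytope $\{v \in [0,1]^n : \sum_i v_i \leq k-1\}$. It is thus a convex combination, with weights $\mu_{\theta S}$, of indicator vectors of sets $S \supseteq \{i : l_i>\theta\}$ with $\lvert S \rvert \leq k-1$. Let $B_{\theta S}$ be the box with lower corner $l$ and upper bounds $u_i$ for $i \in S$ and $\min(\theta,u_i)$ for $i \notin S$. It is nonempty, and $Q_k \leq \theta$ on it. The Minkowski sum $\sum_{\theta,S}\lambda_\theta\mu_{\theta S}B_{\theta S}$ is exactly the box \eqref{eq:box3}. So $x$ is a convex combination of points of $[l,u]$ whose quantiles have weighted mean at most $\sum_\theta \theta\lambda_\theta \leq y$.
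\end{proof}

\section{Linear programming model}
\label{sec:model}

For one fixed set $\cP$, the cuts \eqref{eq:family} can be enforced with one copy of $z$ for each set $T$, by standard lifting~\cite{balas,sa}. The difficulty is that there are exponentially many sets $\cP$. We construct one small collection of copies from which those of every $\cP$ can be recovered as sums.

A \emph{sorting network} of depth $D$ acts on $n$ lines through $D$ successive layers. Each layer is a set of disjoint pairs of lines, called \emph{comparators}. A comparator has a \emph{high} line, on which it puts the larger of its two values, and a \emph{low} line, on which it puts the smaller. After the last layer, the values on lines $1,\dots,n$ are non-increasing for every input. Ajtai, Koml\'os and Szemer\'edi~\cite{aks} give sorting networks with $D=\mathcal{O}(\log n)$ that can be constructed in polynomial time. We fix a network and denote by $G$ its set of comparators, those of different layers being distinct.

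A \emph{setting} is a vector $\sigma \in \{0,1\}^G$, where $\sigma_g=1$ means that $g$ exchanges its two lines. A \emph{partial setting} is defined on a subset of $G$.

A \emph{path} is a sequence of lines $(i_0,\dots,i_D)$ such that, for each $t \geq 1$, either $i_t=i_{t-1}$ or $\{i_{t-1},i_t\}$ is a comparator of layer $t$. The path \emph{meets} a comparator $g$ of layer $t$ if $i_{t-1}$ is a line of $g$. In that case:
\begin{itemize}
\item it \emph{leaves $g$ low} if $i_t$ is the low line of $g$;
\item it \emph{follows} a partial setting $\tau$ at $g$ if $\tau_g$ is defined, and $\tau_g=1$ exactly when $i_t \neq i_{t-1}$.
\end{itemize}

A partial setting $\tau$ \emph{certifies} scenario $i$ if some path with $i_0=i$ and $i_D \geq k$ follows $\tau$ at every comparator that it leaves low. Let $C(\tau)$ be the set of certified scenarios. It can only grow when $\tau$ is extended.

A \emph{$d$-record} is a partial setting whose domain is contained in the set of comparators met by some collection of at most $d$ paths. The only $0$-record is the empty one. Our model has one vector $\zeta_\tau$ for each $d$-record $\tau$:
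\begin{align}
&\zeta_\emptyset = (1,z), \label{eq:m1}\\
&\zeta_\tau = \zeta_{\tau \cup \{g \mapsto 0\}} + \zeta_{\tau \cup \{g \mapsto 1\}} && \text{if $\tau_g$ is undefined and both extensions are $d$-records}, \label{eq:m2}\\
&\zeta_\tau \in \cone E_{C(\tau)} && \text{for every $d$-record $\tau$}. \label{eq:m3}
\end{align}
All these constraints are linear. Let $F_d$ be the projection of their solution set onto $z$.

\begin{property}[Main result]
\label{prop:main}
Let $1 \leq d \leq n-k+1$. Then:
\begin{enumerate}
\item[(a)] $\conv\cE \subseteq F_d$;
\item[(b)] every point of $F_d$ satisfies every cut of order at most $d$, for every set $\cP$;
\item[(c)] $F_d \subseteq K_d$;
\item[(d)] the model has at most $(6^D n)^d$ vectors. With the network of~\cite{aks}, it can be written down in time $n^{\mathcal{O}(d)}$ times a fixed polynomial in the input size.
\end{enumerate}
In particular, $F_1$ is a relaxation of polynomial size that satisfies all quantile cuts and all the inequalities \eqref{eq:G1}, \eqref{eq:G2}, \eqref{eq:C}, \eqref{eq:closed} and \eqref{eq:strong}.
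\end{property}

The proof uses two facts about the network. For $S \subseteq \rng{1}{n}$, the \emph{run of $S$} is the computation of the network on the indicator vector of $S$. It ends with ones exactly on the lines $1,\dots,\lvert S \rvert$. Define the setting $\sigma^S$ by $\sigma^S_g=1$ if and only if, in this run, $g$ receives $0$ on its high line and $1$ on its low line. In the run of $S$, a path that meets $g$ has the same value before and after $g$ whenever it follows $\sigma^S$ at $g$, and also whenever the two inputs of $g$ are equal.

\begin{property}
\label{prop:cert}
If $\lvert S \rvert \leq k-1$ and $\sigma^S$ extends $\tau$, then $C(\tau) \cap S = \emptyset$.
\end{property}

\begin{proof}
Take a path that certifies $i$, and read its values backwards in the run of $S$. The last value is $0$, since $i_D \geq k$. Suppose that the value after layer $t$ is $0$. If the path meets no comparator in this layer, its previous value is $0$. If it leaves a comparator low, it follows $\sigma^S$ there, so its previous value is $0$. If it leaves a comparator on the high line, the larger input is $0$, so both inputs are. By induction the first value is $0$, which means that $i \notin S$.
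\end{proof}

The second fact selects $q$ distinct scenarios of $\cP$ in such a way that the selection of each one can be checked along a single path. For a partial setting $\tau$, let $\chi_\tau : \{0,1\}^G \to \{0,1\}$ be the indicator function of the settings that extend $\tau$.

\begin{property}
\label{prop:routing}
For every $\cP$, there is a map assigning to each setting $\sigma$ a set $W(\sigma) \subseteq \cP$ of exactly $q$ elements, with the following property. For $T \subseteq \cP$, let $\omega_T(\sigma)$ be $1$ if $T \subseteq W(\sigma)$ and $0$ otherwise. Then there are sets $\mathcal{R}_T^1$ and $\mathcal{R}_T^0$ of $\lvert T \rvert$-records such that
\[
\omega_T = \sum_{\tau \in \mathcal{R}_T^1}\chi_\tau, \qquad 1-\omega_T = \sum_{\tau \in \mathcal{R}_T^0}\chi_\tau, \qquad T \subseteq C(\tau) \text{ for all } \tau \in \mathcal{R}_T^1 .
\]
\end{property}

\begin{proof}
We sort the indicator vector of $\cP$ and let $\sigma$ break the ties between ones. Formally, define a setting $\widehat\sigma$ by
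\[
\widehat\sigma_g =
\begin{cases}
\sigma_g & \text{if both inputs of $g$ are $1$ in the run of $\cP$,}\\
\sigma^{\cP}_g & \text{otherwise.}
\end{cases}
\]
The \emph{route} of $i$ is the unique path that starts at $i$ and follows $\widehat\sigma$ at every comparator it meets. Each layer permutes the lines, so the $n$ routes end on distinct lines. Let $W(\sigma)$ be the set of those $i$ whose route ends in $\rng{k}{\lvert \cP \rvert}$. It has exactly $q$ elements.

At each comparator it meets, a route either follows $\sigma^{\cP}$ or finds two equal inputs in the run of $\cP$. Its value in this run is therefore constant. For $i \in W(\sigma)$ the value is $1$, because the route ends on one of the first $\lvert \cP \rvert$ lines. Hence $W(\sigma) \subseteq \cP$. Moreover, if this route leaves a comparator $g$ low, the smaller input of $g$ is $1$. Both inputs are then $1$, and $\widehat\sigma_g=\sigma_g$. We have shown that
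\begin{equation}
\label{eq:follow}
\text{the route of each $i \in W(\sigma)$ follows $\sigma$ at every comparator that it leaves low.}
\end{equation}

Now fix $T$. Let $\rho(\sigma)$ be the restriction of $\sigma$ to the comparators met by the routes of the elements of $T$. This is a $\lvert T \rvert$-record. Suppose that $\sigma'$ extends $\rho(\sigma)$. Since $\widehat\sigma_g$ depends on $\sigma$ only through $\sigma_g$, induction on the layers shows that the elements of $T$ have the same routes for $\sigma'$ as for $\sigma$. Thus $\rho(\sigma')=\rho(\sigma)$ and $\omega_T(\sigma')=\omega_T(\sigma)$.

It follows that each setting extends exactly one record in the image of $\rho$, and that this record determines $\omega_T$. The sets $\mathcal{R}_T^b = \{\rho(\sigma) : \omega_T(\sigma)=b\}$, for $b=0,1$, give the two identities. By \eqref{eq:follow}, each record of $\mathcal{R}_T^1$ certifies every element of $T$.
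\end{proof}

\begin{proof}[Proof of Property~\ref{prop:main}]
(a) Let $z \in \cE$ and $S=\{i : z \notin E_i\}$, so that $\lvert S \rvert \leq k-1$. Set $\zeta_\tau=\chi_\tau(\sigma^S)\,(1,z)$. Equations \eqref{eq:m1} and \eqref{eq:m2} hold. If $\zeta_\tau \neq 0$, Property~\ref{prop:cert} gives $z \in E_{C(\tau)}$, so \eqref{eq:m3} holds. Thus the convex set $F_d$ contains $\cE$.

\medskip
For (b) and (c), fix a solution $(z,\zeta)$ of the model. We first construct a linear map $\Lambda$ such that
\begin{equation}
\label{eq:Lambda}
\Lambda(\chi_\tau)=\zeta_\tau \qquad \text{for every $d$-record } \tau .
\end{equation}
When $\tau$ takes only the value $1$, the function $\chi_\tau$ is a multilinear monomial in $\sigma$. Distinct monomials are linearly independent on $\{0,1\}^G$, so \eqref{eq:Lambda} for these records defines $\Lambda$ on their span.

For the other records, we use induction on the number of zeros. If $\tau_g=0$, let $\tau'$ be obtained by removing $g$ from the domain, and $\tau''$ by changing $\tau_g$ to $1$. Both are $d$-records with fewer zeros. We have $\chi_\tau=\chi_{\tau'}-\chi_{\tau''}$, and $\zeta_\tau=\zeta_{\tau'}-\zeta_{\tau''}$ by \eqref{eq:m2}. So $\chi_\tau$ lies in the span and satisfies \eqref{eq:Lambda}. Note that $\Lambda(1)=(1,z)$.

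\medskip
(b) Consider a cut of order $e \leq d$, given by $\cP$, $h$ and the functions $\phi_T$. For $T \subseteq \cP$ with $\lvert T \rvert=e$, put $w_T=\Lambda(\omega_T)$. Property~\ref{prop:routing} expresses both $w_T$ and $(1,z)-w_T$ as sums of vectors $\zeta_\tau$. By \eqref{eq:m3},
\[
w_T \in \cone E_T, \qquad (1,z)-w_T \in \cone E_0 .
\]
Every set $W(\sigma)$ has $q$ elements, so $\sum_T\omega_T$ is the constant function $\binom{q}{e}$. Applying $\Lambda$ gives
\[
\sum_T w_T = \binom{q}{e}(1,z).
\]
For an affine function $f$, let $\bar f$ be the linear function with $\bar f(1,\cdot)=f$. If $f \geq 0$ on $K$, then $\bar f \geq 0$ on $\cone K$. Therefore
\begin{align*}
0 &\leq \sum_T \Bigl((\bar h+\bar\phi_T)(w_T) + \bar\phi_T\bigl((1,z)-w_T\bigr)\Bigr) \\
&= \bar h\Bigl(\sum_T w_T\Bigr) + \sum_T \phi_T(z) \\
&= \binom{q}{e}h(z) + \sum_T \phi_T(z).
\end{align*}

(c) We show by induction on $s \in \rng{0}{d}$ that $\zeta_\tau \in \cone K_s$ for every $(d-s)$-record $\tau$. The case $s=0$ follows from \eqref{eq:m3}, and the case $s=d$ is the claim.

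Let $s<d$, let $\tau$ be a $(d-s-1)$-record, and let $\lvert \cP \rvert=k$. Then $q=1$, so $\sum_{i \in \cP}\omega_{\{i\}}=1$ and
\[
\chi_\tau = \sum_{i \in \cP}\ \sum_{\rho \in \mathcal{R}^1_{\{i\}}} \chi_\tau\chi_\rho .
\]
Each product is either zero or $\chi_{\tau\cup\rho}$, where $\tau\cup\rho$ is a $(d-s)$-record that certifies $i$. By induction and \eqref{eq:m3}, $\zeta_{\tau\cup\rho} \in \cone(K_s \cap E_i)$. Applying $\Lambda$ shows that $\zeta_\tau \in \cone\conv\bigcup_{i \in \cP}(K_s \cap E_i)$. As $\cP$ was arbitrary, $\zeta_\tau \in \cone K_{s+1}$.

\medskip
(d) There are at most $2^D n$ paths. Any $d$ of them meet at most $dD$ comparators, and a record gives each of these the value $0$, the value $1$ or no value. There are thus at most $(2^D n)^d\,3^{dD}=(6^D n)^d$ records, and they can be enumerated in this way. An equation \eqref{eq:m2} is determined by the record $\tau\cup\{g \mapsto 1\}$ and by $g$, so there are at most $dD$ vector equations per record. Each set $C(\tau)$ is found by a backward search in the network from the output lines $k,\dots,n$. Finally, $6^D=n^{\mathcal{O}(1)}$ when $D=\mathcal{O}(\log n)$.
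\end{proof}

The constant in the depth of the network of~\cite{aks} is very large. If only \eqref{eq:G2} and the other quantile cuts are wanted, the method of~\cite{fhw} gives a much smaller model.

\begin{property}
\label{prop:formula}
For $n \geq 2$, there is a linear model with $\mathcal{O}(k^{4.3}\,n\log n)$ copies of $(1,z)$, each subject to the constraints of at most one scenario, whose projection contains $\cE$ and is contained in $K_1$.
\end{property}

\begin{proof}
Boppana~\cite{boppana} proved that the function ``at least $k$ of $n$ inputs are true'' has a formula of size $\mathcal{O}(k^{4.3}\,n\log n)$ with binary AND and OR gates. Exchanging the two types of gate gives a formula for ``at least $n-k+1$ inputs are true''. Attach a vector to each node of its tree, with $(1,z)$ at the root. We require the vector of an AND node to equal that of each child, the vector of an OR node to equal the sum of those of its children, and the vector of a leaf labelled $i$ to lie in $\cone E_i$.

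For $z \in \cE$, declare input $i$ true when $z \in E_i$. The root is then true. Pass $(1,z)$ down from the root, to both children at an AND node and to one true child at an OR node, and give every other node the vector $0$. This is a solution.

Conversely, take a solution and a set $\cP$ of size $k$. Declare exactly the inputs in $\cP$ false, so that the root is false. A false AND node has a false child, and a false OR node has two. By induction from the leaves, the vector of every false node lies in $\cone\conv\bigcup_{i \in \cP}E_i$. Applying this to the root for every $\cP$ gives $z \in K_1$.
\end{proof}

An argument that works for every formula cannot give more, since the formula $\bigwedge_{\lvert \cP \rvert=k}\bigvee_{i \in \cP}$ yields exactly $K_1$. Section~\ref{sec:comparison} shows that $F_1$ can be much stronger.

\section{Constraint generation method}
\label{sec:generation}

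The additional variables need not appear in the master problem. Algorithm~\ref{alg} uses the model as a subproblem and returns an inequality in $(x,y)$ alone.

\begin{algorithm}[ht]
\caption{Constraint generation at a point $\widetilde x \in X$}
\label{alg}
\begin{algorithmic}
\State Minimize $y$ subject to \eqref{eq:m1}--\eqref{eq:m3} and $x=\widetilde x$
\State $y^* \gets$ the optimal value
\State $\pi \gets$ the multipliers of the equations $x=\widetilde x$ in an optimal dual solution
\State \Return the inequality $y \geq y^* + \pi^\top(x-\widetilde x)$
\end{algorithmic}
\end{algorithm}

\begin{property}
\label{prop:alg}
For fixed $d$, Algorithm~\ref{alg} runs in polynomial time and returns an inequality that is valid for $y \geq Q_k(Ax)$, $x \in X$. If $y \geq \ell(x)$ is any cut of order at most $d$, then $y^* \geq \ell(\widetilde x)$.
\end{property}

\begin{proof}
By Property~\ref{prop:main}, the linear program is feasible, bounded and of polynomial size. Its dual solution remains feasible when $\widetilde x$ is replaced by another point $x \in X$. Weak duality then shows that the returned inequality holds on $F_d$, hence on $\cE$. Finally, $(\widetilde x,y^*)$ lies in $F_d$, so it satisfies every cut of order at most $d$.
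\end{proof}

This is consistent with the hardness results of~\cite{gouvine,xie}. Those concern finding a member of a prescribed family, and our inequality need not belong to that family.

For $X=[0,1]^m$ and a binary point $\widetilde x$, inequality \eqref{eq:G2} is tight when $\beta=\widetilde x$ and $\cP$ consists of the $k$ largest risks. Hence $y^*=Q_k(A\widetilde x)$. For binary decisions, as in maintenance planning, $F_1$ is therefore an exact formulation with no binary variable attached to the scenarios. Its relaxation is at least as strong as any number of rounds of exact separation of \eqref{eq:G2}.

The exponent in Property~\ref{prop:main} has to grow linearly with $d$.

\begin{property}
\label{prop:eth}
Assume the Exponential Time Hypothesis, and let $N$ be the input size. There is no computable function $f$ and algorithm that, in time $f(d)N^{o(d)}$, writes a linear model whose projection contains $\cE$ and satisfies all cuts of order $d$. This holds even when $X=[0,1]^m$ and $A$ is a $0/1$ matrix.
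\end{property}

\begin{proof}
Under this hypothesis, the existence of a clique of size $d$ in a graph with $n$ vertices cannot be decided in time $f(d)n^{o(d)}$ for any computable $f$~\cite{chkx}. We use a variant of the reduction in~\cite{gouvine}. Start from the vertex--edge incidence matrix of the graph, and append unit columns until every row has $n$ ones. This gives $A$, with $m \leq n^2$. Take $[y^-,y^+]=[0,n]$ and $k=n-d+1$. The cuts of order $d$ then describe $\conv\cE$, so the model projects exactly onto $\conv\cE$.

Maximize $\sum_j x_j$ on the face $y=0$ of this polytope. A point $(x,0)$ of $E_0$ is in $\cE$ exactly when, for some set $T$ of $d$ rows, $x$ vanishes on all columns having a one in a row of $T$. There are $dn-e(T)$ such columns, where $e(T)$ is the number of edges inside $T$. The maximum is thus $m-dn+\max_T e(T)$. It equals $m-dn+\binom d2$ if and only if the clique exists. Since linear programs are solvable in polynomial time, the supposed algorithm would contradict~\cite{chkx}.
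\end{proof}

\section{Comparison of the bounds}
\label{sec:comparison}

We now compare $F_1$ with the known families, granting them exact separation. Let $k \geq 2$ and $n \geq 2k-1$. Each scenario has one risk of its own, and all share one large risk:
\[
X=[0,1]^{n+1}, \qquad a_i x = x_i + n x_{n+1}, \qquad [y^-,y^+]=[0,n+1].
\]

\begin{property}
\label{prop:gap}
Let $\widetilde x=(\frac12,\dots,\frac12,0)$. The point $(\widetilde x,0)$ satisfies all the inequalities \eqref{eq:G1}, \eqref{eq:G2} and \eqref{eq:C}, and lies in $K_s$ for every $s \leq k/2$. In contrast, the least $y$ with $(\widetilde x,y) \in F_1$ is
\[
\mu = \frac{n/2-k+1}{n-k+1} > 0,
\]
and this is the value at $\widetilde x$ of the convex envelope of $Q_k(Ax)$ on $X$.
\end{property}

\begin{proof}
Let $c=1-1/k$. We show by induction that $K_s$ contains every point with $y=x_{n+1}=0$ and $0 \leq x_j \leq c^s$ for $j \leq n$. This is clear for $s=0$. Take such a point for $s+1$, and a set $\cP$ of size $k$. For each $i \in \cP$, form a new point by setting $x_i$ to $0$ and dividing the other coordinates in $\cP$ by $c$. It lies in $K_s \cap E_i$, and the mean of these $k$ points is the original point. This completes the induction.

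Since $c^s \geq 1-s/k$, we get $(\widetilde x,0) \in K_s$ for $s \leq k/2$. The case $s=1$ covers \eqref{eq:G2}. In \eqref{eq:G1}, any valid bounds have $u_i \geq n+1$, so the sum is less than $1$ and the right-hand side is negative. In \eqref{eq:C}, each of the first $n$ columns has one nonzero entry and $q<\lvert \cP \rvert$, so its coefficient is $0$.

Now take $\cP=\rng{1}{n}$, $h=y-1$ and $\phi_{\{i\}}=1-x_i$. This defines a cut of order $1$, which gives $y \geq \mu$ at $\widetilde x$. Conversely, put weight $\mu$ on the point $(1,\dots,1,0)$ of $X$, whose quantile is $1$. Spread the weight $1-\mu$ evenly over the indicator vectors of the subsets of $\rng{1}{n}$ of size $k-1$, whose quantile is $0$. The mean is $\widetilde x$, so $(\widetilde x,\mu) \in \conv\cE \subseteq F_1$.
\end{proof}

When $k$ is a fixed fraction of $n$ below one half, even a number of quantile closures proportional to $n$ can thus fail to imply $F_1$. Table~\ref{tab} evaluates the bounds for 600 scenarios and a 5\% quantile, which are the dimensions reported in~\cite{gouvine}.

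\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|}
\hline
Relaxation & Lower bound on $y$ at $\widetilde x$ \\
\hline
$E_0$ with all inequalities \eqref{eq:G1} and \eqref{eq:G2} & $0$ \\
$E_0$ with all inequalities \eqref{eq:C} & $0$ \\
Fifteenth quantile closure $K_{15}$ & $0$ \\
Our model $F_1$ & $\mathbf{271/571 \approx 0.475}$ \\
\hline
Convex envelope & $271/571$ \\
\hline
\end{tabular}
\end{center}
\caption{Exact bounds from Property~\ref{prop:gap} for $n=600$ and $k=30$. Here $Q_k(A\widetilde x)=0.5$.}
\label{tab}
\end{table}

\section{Further work}

Our results concern complexity and strength, and we have not run the models on the challenge instances. With the network of~\cite{aks}, the degree of the polynomial is far too high for direct use, and even the model of Property~\ref{prop:formula} is large. Any subset of the constraints \eqref{eq:m1}--\eqref{eq:m3} is still a relaxation, so one could try to generate records on demand.

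We have also assumed equiprobable scenarios. Probabilities that are multiples of $1/M$ can be handled by repeating scenarios, with $M$ in place of $n$ in the size bounds. We do not treat arbitrary probabilities.

\section{Conclusion}

The two families of~\cite{gouvine}, the partial mean inequalities and the quantile cuts are all cuts of order $1$. By following disjoint paths in a sorting network, we built one linear model of polynomial size that implies every such cut. Their combined bound can therefore be matched in polynomial time, and on some instances strictly exceeded.

The same construction enforces all cuts of order $d$ and the $d^\text{th}$ quantile closure with $n^{\mathcal{O}(d)}$ copies of the variables, and it reaches the convex hull at $d=n-k+1$. For the quantile function on a box, a model of quadratic size already gives the convex hull.

\end{document}
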